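# Limits of Pairwise Estimation for Multi-Class Logistic Regression with Multiple Rare Classes: A Worst-Case Bound for One-Round Protocols with Polynomial-Length Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Huang and Wang (2025) fit a logistic model with one major class and $K$ rare classes by solving two-class problems in parallel. They prove that no efficiency is lost when the slopes and the feature law stay fixed as the rare classes vanish. We ask what any such decomposition can guarantee from rarity alone.

Let every set of at most $r$ classes have a worker, which sees all observations of those classes and sends one arbitrary message of $p^\kappa$ bits. Here $p$ is the number of features, and $N$ will denote the sample size. Fix $r$, $\kappa$ and the total rare-class probability, let $p$ exceed a fixed power of $K$, and let $N\ge p^{\log K}$. We prove that, on some model with equally rare classes, every such protocol has mean squared error at least $K^{1-o(1)}$ times the asymptotic variance of the global maximum likelihood estimator.

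Two upper bounds hold for bounded features, once $N$ is polynomially large in $K$, $p$ and the inverse pairwise information. Combining all pairwise fits loses at most a factor $(1+o(1))K$, so the exponent is sharp. A randomized protocol with $O(\log K\log N)$ classes per worker is fully efficient.

## 1. Introduction

This work concerns the statistical price of splitting a multi-class logistic regression into subproblems with few classes. The motivating situation is that of Li et al. (2025), who recognize car plates in live-stream screenshots. Nearly all image patches are background, and each car model forms a rare class. Their pairwise maximum likelihood estimator (PMLE) gives each worker the major class and one rare class. Building on Wang (2020), they show that the PMLE and a subsampled version are asymptotically as efficient as the global maximum likelihood estimator (GMLE).

In their asymptotics the intercepts tend to $-\infty$ while the slopes and the feature law stay fixed. The major class therefore comes to dominate at every feature value. A rare class that is easy to recognize behaves differently, since it dominates on a small part of the feature space. One might hope to cover this case by improving what the workers do. They could use other losses, include rare–rare pairs, or report Hessians, higher moments or coresets. We show that none of these changes succeeds in the worst case.

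Separate regressions against a baseline class go back to Begg and Gray (1984). Methods based on all pairs appear in Hastie and Tibshirani (1998) and Titsias (2016). Taddy (2015) distributes multinomial regression over classes, and Fan et al. (2024) obtain efficiency by iterating such fits. These works analyze particular estimators.

Lower bounds for arbitrary distributed estimators are known when machines hold disjoint samples from one law (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). In that setting, sending the local estimates is already efficient for regular models and large local samples. Space lower bounds for logistic loss and softmax attention (Dexter et al., 2024; Liberty et al., 2026; Chen et al., 2026) concern one encoder that does not know the query. Our workers share the major class, and each can learn part of the parameter. We know of no earlier efficiency bound for arbitrary messages in this setting.

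Our main result is that messages of polynomial length lose a factor $K^{1-o(1)}$ in mean squared error, in the worst case and for sufficiently large $p$ and $N$. This holds for pairs, and it persists for $o(\log K/\log\log K)$ classes per worker. We complement it with two protocols for bounded features and large samples. The first shows that the exponent cannot be improved. The second attains full efficiency with $O(\log K\log N)$ classes per worker.

The proofs borrow several ideas.

- Counting the distinct messages generated by a family of inputs comes from simultaneous-message complexity (Pudlák et al., 1997; Babai et al., 2003).
- We use the dual form of Markov's inequality, which underlies degree lower bounds for OR (Nisan and Szegedy, 1994; see also Linial and Nisan, 1990). Dual witnesses are a standard tool in communication complexity (Sherstov, 2011).
- The efficient protocol uses the probabilistic polynomial for OR (Beigel et al., 1991; Tarui, 1993). It assigns monomials to workers as Håstad and Goldmann (1991) do.

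Section 2 sets up the problem and states the results. Section 3 discusses their limitations. All proofs are in the appendix.

## 2. The Minimax Theory

### 2.1. Model Setup and Rare Classes

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)\in[-1,1]^p\times\{0,\dots,K\}$, with $K\ge2$. Write $Z=(1,X^\top)^\top$, set $\theta_0=0$, and assume
$$
w_k=P(Y=k\mid X)=\frac{\exp(Z^\top\theta_k)}{\sum_{l=0}^K\exp(Z^\top\theta_l)} .
$$
Both $\Theta=(\theta_1^\top,\dots,\theta_K^\top)^\top$ and the law of $X$ are unknown.

Let $\mathcal I$ be the Fisher information of one observation. For a direction $a=(a_1^\top,\dots,a_K^\top)^\top$, put $v_k=Z^\top a_k$ and $v_0=0$. Then
$$
a^\top\mathcal Ia=E\min_{c\in\mathbb R}\sum_k w_k(v_k-c)^2=E\sum_{k<l}w_kw_l(v_k-v_l)^2. \tag{1}
$$
The $j$-th coordinate of the GMLE has asymptotic variance $\sigma_j^2/N$, where $\sigma_j^2=(\mathcal I^{-1})_{jj}$. The two-class fit on $\{k,l\}$ has information matrix
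$$
J_{kl}=E\Big\{\frac{w_kw_l}{w_k+w_l}ZZ^\top\Big\}.
$$

For $0<\delta\le1/2$ and $0<\lambda\le1$, let $\mathcal M$ be the set of such models satisfying
$$
P(Y=k)=\delta/K\quad(1\le k\le K),\qquad J_{kl}\succeq\lambda I\quad(0\le k<l\le K).
$$
Thus class 0 is the major class, and the rare classes have equal probabilities. Logarithms are natural unless a base is shown.

### 2.2. One-Round Protocols

An *$(r,B)$-protocol* has one worker for each $S\subseteq\{0,\dots,K\}$ with $|S|\le r$. Worker $S$ sees a public random seed and all triples $(i,X_i,Y_i)$ with $Y_i\in S$. It sends an arbitrary $B$-bit function of these to a center. The center computes $\widehat\Theta$ from the messages and the seed. Computation is unrestricted.

The PMLE and its subsampled version, rounded to finite precision, are protocols with $r=2$. The best achievable worst-case loss factor is
$$
R(r,B)=\inf_{(r,B)\text{-protocols}}\ \sup_{P\in\mathcal M}\ \max_j\ \frac{N\,E_P(\widehat\Theta_j-\Theta_j)^2}{\sigma_j^2(P)} .
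$$
Neither unbiasedness nor regularity is assumed.

### 2.3. The Lower Bound

**Theorem 2.1.** *Let $r\ge2$ and $\kappa\ge1$ be integers, and put $\Delta=(\kappa+1)r\log(416r^2)$. Assume*
$$
\log K\ge16\Delta,\qquad p\ge(K/\delta)^{20\kappa r},\qquad N\ge p^{\log K},\qquad \lambda\le p^{-(\log K)^2}.
$$
*Then, for an absolute constant $c>0$,*
$$
R(r,p^\kappa)\ \ge\ cK\exp\big(-3\sqrt{\Delta\log K}\big).
$$
*The bound remains true if the center also receives every rare-class observation.*

Appendix A.1 contains the proof. The bound is always at least $cK^{1/4}$, and it equals $K^{1-o(1)}$ when $\kappa r\log r=o(\log K)$.

The construction gives each rare class a small territory on which it outnumbers class 0. The information about one slope is carried by the class-0 observations in the union of the territories. A worker knows only $r-1$ territories, and adding the workers' totals counts the overlaps many times. Long messages could correct this when the territories depend on a single categorical feature. We therefore take a product over $s$ such features, and prove that $p^\kappa$ bits can correct the overcounting in fewer than $(\kappa+1)r$ of them.

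There is no conflict with Li et al. (2025). Our rare classes have small probabilities, but class 0 does not dominate them pointwise.

### 2.4. Estimation from All Pairs

**Theorem 2.2.** *There is an absolute constant $C$ such that, if $N\ge(Kp/\lambda)^C$ and $B\ge Cp^2\log N$, then*
$$
R(2,B)\le K(1+N^{-1/4}).
$$

Appendix A.2 proves this by combining the two-class fits with their observed information matrices as weights. Together, Theorems 2.1 and 2.2 show that arbitrary messages of polynomial length improve on this simple guarantee by at most a factor $K^{o(1)}$.

### 2.5. Efficient Estimation with Polylogarithmically Many Classes

**Theorem 2.3.** *There is an absolute constant $C$ such that, if*
$$
N\ge(Kp/\lambda)^C,\qquad r\ge C\log K\log N,\qquad B\ge Cp^2(\log K)^2(\log N)^3,
$$
*then $R(r,B)\le1+N^{-1/4}$.*

The protocol is given in Appendix A.3. It computes a full Newton step from the PMLE in one round, although each worker knows only a few of the $K$ fitted coefficient vectors. A softmax probability is the probability of winning a race of exponential clocks. Winning means that no competitor is earlier, and a random polynomial of low degree evaluates this event exactly with high probability.

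### 2.6. The Threshold

The three theorems apply simultaneously in the following regime. Take $C\ge1$ large enough for both Theorem 2.2 and Theorem 2.3.

**Corollary 2.4.** *Fix an integer $\kappa\ge3$ and let $K\to\infty$ with*
$$
\delta=1/K,\qquad p=\lceil e^{(\log K)^2}\rceil,\qquad \lambda=p^{-(\log K)^2},\qquad N=\lceil(Kp/\lambda)^C\rceil .
$$
*If $2\le r=o(\log K/\log\log K)$, then $R(r,p^\kappa)=K^{1+o(1)}$. If $r\ge C'(\log K)^5$ for a suitable absolute constant $C'$, then $R(r,p^\kappa)\le1+o(1)$.*

In the first case $\Delta=o(\log K)$, and eventually $p\ge K^{40\kappa r}$. Also $\log N=O((\log K)^4)$, so $p^3$ bits suffice for both protocols. The corollary follows by substitution.

## 3. Concluding Remarks

Rarity alone does not justify pairwise estimation. In the regime of Theorem 2.1, no choice of losses, summaries of polynomial length, or combination rule avoids a worst-case loss of order $K^{1-o(1)}$. The obstacle is specific to one round. After the PMLE has been broadcast, each worker can evaluate its share of a full Newton step directly.

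The lower bound is a statement about large $K$ and strongly separated classes. Its constants give no information about an application with $K=8$. The protocol of Theorem 2.3 may use $K^{O(r)}$ workers, so it is an existence result rather than a practical method. We leave open the exact threshold between $\log K/\log\log K$ and $\log K\log N$.

# A. Supplementary Material

## A.1. Proof of Theorem 2.1

In this subsection $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Put
$$
t=r-1,\quad d=(\kappa+1)r,\quad \ell=\log(416r^2),\quad \Lambda=K/\delta,\quad B=p^\kappa,
$$
$$
s=\big\lceil\sqrt{d\log K/\ell}\,\big\rceil,\qquad q=\lfloor K^{1/s}\rfloor,\qquad \Gamma=\Lambda^{10/s}.
$$
The assumption $\log K\ge16d\ell$ gives $4d\le s\le2\sqrt{d\log K/\ell}\le\log K/(2\ell)$. Hence
$$
q\ge K^{1/s}/2\ge208r^2,\qquad 8^s\le q^s\le K,\qquad 3s\le\log K,\qquad \Gamma\ge4q^2 .
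$$
Let $m$ be the largest power of two with $sm^r\le p$. Put $L=m^r$ and $\Omega=[L]^s$. Then $p\le s2^rL\le KL$, so $L\ge\Lambda^{39}$. We also have
$$
N\ge p^{3s}\ge2K^rB|\Omega|^2. \tag{2}
$$

**STEP 1. A law for the overlap patterns.** Let $f_0(z)=I(z\ne\mathbf 0)$ on $\{0,1\}^q$. We construct a law under which $f_0$ is close to a function that no $t$ coordinates can detect.

Markov's inequality states that $|F'(0)|\le2t^2\max_{[0,1]}|F|$ for polynomials of degree at most $t$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[0,1]$, of total variation $\|\tau\|\le2t^2$, with $\int F\,d\tau=F'(0)$ for all such $F$.

Let $\mathsf P_u$ be the law of $q$ independent Bernoulli$(u)$ bits, and let $\mathsf D_z$ be the point mass at $z$. Define
$$
\nu=\mathsf P_0'-\int\mathsf P_u\,d\tau(u),\qquad\text{where }\ \mathsf P'_0=\sum_{l=1}^q\mathsf D_{e_l}-q\,\mathsf D_{\mathbf 0}.
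$$
For $A\subseteq[q]$, let $\mathsf U_A$ be uniform on $\{0,1\}^A$, and let $\chi_A(z)=\prod_{l\in A}(2z_l-1)$. The $r$-th derivative of $\mathsf P_u$ is
$$
\mathsf P_u^{(r)}=r!\,2^r\sum_{|A|=r}(\chi_A\mathsf U_A)\otimes\mathsf P_u^{A^c}.
$$
Expand $\mathsf P_u$ at zero to order $t$, with integral remainder. The polynomial part integrates against $\tau$ to $\mathsf P_0'$. Therefore
$$
\nu=\sum_{|A|=r}(\chi_A\mathsf U_A)\otimes\tau_A,\qquad
\tau_A=-2^r\int\!\!\int_0^u r(u-y)^t\,\mathsf P_y^{A^c}\,dy\,d\tau(u), \tag{3}
$$
and $\|\tau_A\|\le2^{r+1}t^2$.

Put $\epsilon=\{2t^2(2q)^r\}^{-1}$ and
$$
\bar\mu=\sum_l\mathsf D_{e_l}+\int\mathsf P_u\,d|\tau|(u)+\epsilon\sum_{|A|=r}\mathsf U_A\otimes|\tau_A|+\mathsf D_{\mathbf 1}+\Gamma\,\mathsf D_{\mathbf 0}.
$$
The third term has mass at most one. Let $G$ be the total mass, $\mu=\bar\mu/G$, and $\rho=\mu(z\ne\mathbf 0)$. Then
$$
\Gamma\le G\le2\Gamma,\qquad q\le\rho G\le q+2t^2+2\le2q,\qquad \mu(\mathbf 1)\ge1/G. \tag{4}
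$$

On the support of $\mu$, define $h=\nu/\bar\mu$ and $g=f_0-h$. Away from $\mathbf 0$ we have $|\nu|\le\bar\mu$. At $\mathbf 0$ we have $\nu(\mathbf 0)^2\le4q^2\le\bar\mu(\mathbf 0)$. Thus $|h|\le1$ and $|g|\le2$. Since $(1-h)^2\le2(1-h)$ and $\nu(z\ne\mathbf 0)\ge q-2t^2$,
$$
\int g^2\,d\bar\mu\le2(4t^2+2)+1\le13t^2 .
$$
Also $\int h^2\,d\bar\mu\le\rho G+1$. With $e_0=13t^2/q\in[1/q,1]$, we obtain
$$
E_\mu g^2\le e_0\rho,\qquad E_\mu h^2\le2\rho. \tag{5}
$$
Finally, (3) gives $h=\sum_{|A|=r}h_A$, where $h_A=\{(\chi_A\mathsf U_A)\otimes\tau_A\}/\bar\mu$.

**STEP 2. The models.** Draw patterns $z^j(y)\sim\mu$ independently for $j\in[s]$ and $y\in[L]$. From now on $z$ denotes this whole array. Assign to each rare class $k$ a word $(k_1,\dots,k_s)\in[q]^s$, using every word at least once. Define
$$
n_k(x)=\sum_{j=1}^s\{1-z^j_{k_j}(x_j)\},\qquad D_k=\{x\in\Omega:n_k(x)=0\}.
$$
The set $D_k$ is the territory of class $k$. Let $D=\bigcup_kD_k$ and $D_*=\bigcap_kD_k$. Because every word is used,
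$$
f(x):=I(x\in D)=\prod_jf_0\big(z^j(x_j)\big),\qquad I(x\in D_*)=\prod_jI\big(z^j(x_j)=\mathbf 1\big).
$$

An observation has a cell $W\in\Omega$ and a sign $U\in\{-1,1\}$. Its features are $U$, the $s(L-1)$ indicators $I(W_j=y)$ with $y<L$, and enough independent uniform signs to reach dimension $p$. We call the latter dummy features.

The class probabilities are $1-\delta$ and $\delta/K$. For a parameter $\vartheta=(\gamma,(\eta_x)_{x\in\Omega})\in[-1,1]^{1+|\Omega|}$, the laws of $(W,U)$ within the classes are
$$
F_0(x,u)\propto e^{u\eta_x},\qquad F_k(x,u)\propto|\Omega|^{-2n_k(x)}e^{u(\eta_x+\gamma)}\quad(k\ge1). \tag{6}
$$
The log-odds of class $k$ against class 0 equal a constant plus $\gamma U-2n_k(W)\log|\Omega|$. This is affine in the features, so (6) is a logistic model. Our target is the coefficient of $U$ in class 1, which equals $\gamma$.

The law $F_0$ does not depend on $z$. The law $F_k$ depends on $z$ only through the vectors $z^j_{k_j}(\cdot)$, $j\in[s]$.

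These models belong to $\mathcal M$. Indeed, every joint probability $P(x,u,k)$ is at least $e^{-4}\Lambda^{-1}L^{-2s^2}/(2|\Omega|)$. Under the uniform law of $(W,U)$, the features have covariance at least $L^{-2}I$ and a mean of norm at most one. Hence $E_{\rm unif}ZZ^\top\succeq I/(3L^2)$. Since $ab/(a+b)\ge\min(a,b)/2$,
$$
J_{kl}\succeq L^{-2s^2-3}I\succeq p^{-3s^2}I\succeq\lambda I .
$$

**STEP 3. The variance of the GMLE.** Call $z$ *typical* if, for each $j$, the frequencies of $\{z^j(y)\ne\mathbf 0\}$ and $\{z^j(y)=\mathbf 1\}$ over $y\in[L]$ are within a factor two of their probabilities. By Chebyshev's inequality, this fails with probability at most $8sG/L\le1/4$.

Fix a typical $z$ and write $\rho_D=|D|/|\Omega|$. By (4),
$$
(\rho/2)^s\le\rho_D\le(4q/\Gamma)^s\le\Lambda^{-8},\qquad |D|/|D_*|\le(8q)^s\le K^2. \tag{7}
$$
Uniformly in $\vartheta$, we have $P(x,u,0)\asymp1/|\Omega|$ everywhere, and $P(x,u,k)\asymp1/(\Lambda|D_k|)$ on $D_k$. Changing $u$ changes any joint probability by a factor at most $e^4$. Put
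$$
b_{kl}=\sum_x\min_u\frac{P(x,u,k)P(x,u,l)}{P(x,u)} .
$$
On $D$, the rare classes together have mass $\gtrsim1/(\Lambda|D|)\ge1/|\Omega|$ at each $(x,u)$. Hence $\sum_{k\ge1}b_{0k}\gtrsim\rho_D$. On $D_*$ we have $P(x,u)\lesssim K/(\Lambda|D_*|)$. So for $1\le k<l$,
$$
b_{kl}\gtrsim\frac{|D_*|^2}{\Lambda K|D|^2}\ge\Lambda^{-6}\ge\rho_D .
$$

Let $c_k$ be the $U$-coordinate of $a_k$ in (1), with $c_0=0$. Summing over $u=\pm1$ gives
$$
a^\top\mathcal Ia\ge\sum_{k<l}b_{kl}(c_k-c_l)^2 .
$$
Choose $k\ge1$ to minimize $|c_k|$. Both $c_k^2$ and $(c_1-c_k)^2$ are then $\lesssim a^\top\mathcal Ia/\rho_D$. The variance $\sigma^2$ of our target therefore satisfies
$$
\sigma^2=\sup_{a\neq0}\frac{c_1^2}{a^\top\mathcal Ia}\lesssim\rho_D^{-1}\le(2/\rho)^s. \tag{8}
$$

**STEP 4. What a short message reveals.** Fix a protocol. Give the coordinates of $\vartheta$ independent priors with density $\cos^2(\pi y/2)$ on $[-1,1]$.

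Draw $z$, $\vartheta$, the labels, the dummy features, the seed, and $N$ auxiliary uniform variables independently. Let $\mathcal F$ be the $\sigma$-field they generate. For each rare observation, generate $(W_i,U_i)$ from its uniform variable by inverting $F_{Y_i}$. Given $\mathcal F$, draw the class-0 pairs $(W_i,U_i)$ independently from $F_0$.

For an $\mathcal F$-measurable function $\psi$ on $\Omega$, write
$$
T(\psi)=\sum_{i:Y_i=0}\big\{U_i\psi(W_i)-E_{F_0}U\psi(W)\big\}=\langle\psi,\xi\rangle .
$$
Here $\xi\in\mathbb R^\Omega$ is the vector of centered signed counts. Each cell has $F_0$-probability at most $v=2/|\Omega|$, so
$$
E\{T(\psi)^2\mid\mathcal F\}\le Nv\sum_x\psi(x)^2. \tag{9}
$$

We need the following variant of the bounds of Barnes et al. (2020). Suppose that, given $\mathcal F$, a statistic $M$ takes at most $e^H$ values, where $1\le H\le Nv/4$. Then
$$
E\,\|E(\xi\mid\mathcal F,M)\|^2\le16NvH. \tag{10}
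$$
To prove this, condition on $\mathcal F$. For a unit vector $\psi$, the summands of $T(\psi)$ are bounded by 2 and have variance at most $v$. Thus $Ee^{\beta T(\psi)}\le e^{Nv\beta^2}$ for $0<\beta\le1/2$.

If the observed value of $M$ has probability $e^{-Q}$, Jensen's inequality gives
$$
\|E(\xi\mid M)\|\le Q/\beta+Nv\beta .
$$
Moreover $P(Q>H+y)\le e^{-y}$, so $\|Q\|_2\le H+\sqrt2\le3H$. Taking $\beta=\sqrt{H/(Nv)}$ proves (10).

**STEP 5. Most of the score is hidden.** Let $\mathcal G$ be generated by $\mathcal F$ and all the messages. Substituting $f_0=g+h$ gives $f=\sum_{I\subseteq[s]}f_I$, where
$$
f_I(x)=\prod_{j\in I}h\big(z^j(x_j)\big)\prod_{j\notin I}g\big(z^j(x_j)\big).
$$
The terms with $|I|<d$ are small. By (5), (9) and the triangle inequality,
$$
\Big\|\sum_{|I|<d}T(f_I)\Big\|_2^2\le2N\Psi,\qquad \Psi:=8^s\rho^se_0^{\,s-d}. \tag{11}
$$
By (4), $\Psi\ge(\rho/q)^s\ge(2\Gamma)^{-s}\ge\Lambda^{-11}$.

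We now show that the messages reveal almost nothing about the other terms. Fix $I$ with $|I|\ge d$ and $r$-subsets $A_j\subseteq[q]$ for $j\in I$. Let $f_{I,A}$ be $f_I$ with its $j$-th factor $h$ replaced by $h_{A_j}$.

*Marking.* Given $z$, mark each pair $(j,y)\in I\times[L]$ independently with probability
$$
\epsilon\,(\mathsf U_{A_j}\otimes|\tau_{A_j}|)\big(z^j(y)\big)\big/\bar\mu\big(z^j(y)\big).
$$
This is at most one by the definition of $\bar\mu$. Given the marks and all other bits, the bits indexed by $A_j$ at the marked pairs are independent and uniform. Define
$$
\zeta^j(y)=I\{(j,y)\text{ is marked}\}\ \chi_{A_j}\big(z^j(y)\big)\ \mathrm{sgn}\,\tau_{A_j}\big(z^j_{A_j^c}(y)\big),
$$
$$
\psi(x)=\prod_{j\in I}\zeta^j(x_j)\prod_{j\notin I}g\big(z^j(x_j)\big).
$$
Then $|\psi|\le2^s$ and $E(\psi\mid z)=\epsilon^{|I|}f_{I,A}$.

Let $\mathcal F'$ and $\mathcal G'$ be $\mathcal F$ and $\mathcal G$ enlarged by the marks. Given $z$, the marks are independent of everything else. Therefore (10) also holds for $\mathcal F'$, and $E(\xi\mid\mathcal G')=E(\xi\mid\mathcal G)$. By Jensen's inequality,
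$$
\epsilon^{|I|}\,\|E\{T(f_{I,A})\mid\mathcal G\}\|_2\le\|\langle\psi,E(\xi\mid\mathcal G')\rangle\|_2. \tag{12}
$$

*A family of equally distributed inputs.* Write $m=2^b$, and identify $y\in[L]$ with $(y^1,\dots,y^r)\in(\mathbb F_2^b)^r$. Let $\alpha=(\alpha_{ji})$ range over $(\mathbb F_2^b)^{I\times[r]}$.

Obtain $z^\alpha$ from $z$ as follows. At every marked pair $(j,y)$, flip the bit indexed by the $i$-th element of $A_j$ whenever $\alpha_{ji}\cdot y^i=1$. This map is invertible and preserves the joint law of the array and the marks. It replaces $\psi$ by $\psi\phi_\alpha$, where
$$
\phi_\alpha(x)=(-1)^{\sum_{j\in I}\sum_{i\le r}\alpha_{ji}\cdot x_j^i}.
$$
These $m^{r|I|}$ functions are orthogonal in $\mathbb R^\Omega$, each with squared norm $|\Omega|$.

*Counting messages.* Run the protocol on every $z^\alpha$, keeping the class-0 data and all other primitive random variables unchanged. Let $M^\alpha$ be the resulting messages, and let $M^*=(M^\alpha)_\alpha$.

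Workers without class 0 send $\mathcal F'$-measurable messages. A worker with class 0 holds at most $r-1$ rare classes. For each $j\in I$, some element of $A_j$ is therefore not the $j$-th letter of any of its classes. Its input does not depend on the corresponding $\alpha_{ji}$. So it produces at most $m^{(r-1)|I|}$ messages over all the runs.

At most $K^r$ workers hold class 0. Given $\mathcal F'$, the collection $M^*$ thus takes at most $e^H$ values, where
$$
H=K^rB\,m^{(r-1)|I|}.
$$
By (2), $H\le Nv/4$.

For every $\alpha$, equality in law and Jensen's inequality give
$$
E\langle\psi,E(\xi\mid\mathcal G')\rangle^2
=E\langle\psi\phi_\alpha,E(\xi\mid\mathcal F',M^\alpha)\rangle^2
\le E\langle\psi\phi_\alpha,E(\xi\mid\mathcal F',M^*)\rangle^2 .
$$
Average over $\alpha$, and apply Bessel's inequality and (10). This yields
$$
E\langle\psi,E(\xi\mid\mathcal G')\rangle^2\le m^{-r|I|}\,4^s|\Omega|\cdot16NvH=32\cdot4^sNK^rB\,m^{-|I|}. \tag{13}
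$$

*Summation.* There are at most $2^s$ choices of $I$ and at most $q^{rs}\le K^r$ choices of $(A_j)$. Also $\epsilon^{-s}\le K^{3r}$, $4^s\le K$, and
$$
Bm^{-|I|}\le p^\kappa L^{-\kappa-1}\le K^{\kappa+1}/p .
$$
Combining (12), (13) and the assumption $p\ge\Lambda^{20\kappa r}$ gives
$$
\Big\|\sum_{|I|\ge d}E\{T(f_I)\mid\mathcal G\}\Big\|_2^2\le32NK^{11r+\kappa+1}/p\le32N\Lambda^{-11}.
$$
Together with (11), this proves
$$
\|E\{T(f)\mid\mathcal G\}\|_2^2\lesssim N\Psi. \tag{14}
$$

**STEP 6. From the score to the risk.** By Markov's inequality for probabilities, there is a typical $z$ for which (14) holds conditionally on $z$, with a constant four times as large. Fix this $z$. We follow the proof of the van Trees inequality (Gill and Levit, 1995).

Differentiate in the direction that increases $\gamma$ at unit rate and decreases each $\eta_x$ at rate $f(x)$. By (6), the score of the sample is $-T(f)+S_1$, where
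$$
S_1=\sum_{i:Y_i\ne0}\Big[U_i\{1-f(W_i)\}-E_{F_{Y_i}}U\{1-f(W)\}\Big].
$$
Each $D_k$ is nonempty, so $F_k(W\notin D)\lesssim1/|\Omega|$. Hence $\|S_1\|_2^2\lesssim N/|\Omega|\le N\Psi$. The score $S_2$ of the prior satisfies $\|S_2\|_2^2=\pi^2(1+|D|)\lesssim N\Psi$, by (2).

Let $\widehat\gamma$ be the center's estimate of the target. Clipping it to $[-1,1]$ can only reduce its risk. The prior density vanishes on the boundary, so integration by parts gives
$$
E\big[(\widehat\gamma-\gamma)\{-T(f)+S_1+S_2\}\big]=1 .
$$
The error $\widehat\gamma-\gamma$ is $\mathcal G$-measurable, even if the center uses all rare-class observations. We may therefore replace $T(f)$ by $E\{T(f)\mid\mathcal G\}$. The Cauchy–Schwarz inequality and (14) give
$$
E(\widehat\gamma-\gamma)^2\gtrsim1/(N\Psi).
$$

Some value of $\vartheta$ has at least this risk. At that value, (8) and $e_0\le26r^2K^{-1/s}$ yield
$$
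\frac{N\,E(\widehat\gamma-\gamma)^2}{\sigma^2}\gtrsim16^{-s}e_0^{-(s-d)}\ge K\exp\Big(-\frac{d\log K}{s}-s\ell\Big)\ge K\exp\big(-3\sqrt{d\ell\log K}\big).
$$
Since $d\ell=\Delta$, Theorem 2.1 follows. ∎

## A.2. Proof of Theorem 2.2

In this subsection and the next, $O^*(a)$ denotes a quantity of norm at most $(Kp\lambda^{-1}\log N)^{C_1}a$, for an absolute constant $C_1$. We choose $C$ so large that every such factor below is at most $N^{1/8}$.

**STEP 1. Common expansions.** Retaining only classes $0$ and $k$ in the middle expression of (1) gives $a^\top\mathcal Ia\ge a_k^\top J_{0k}a_k$. Hence $\mathcal I\succeq(\lambda/K)I$. We also have
$$
\lambda\|\theta_k\|^2\le E\{e^{-|Z^\top\theta_k|}(Z^\top\theta_k)^2\}\le1,\qquad \sigma_j^2\ge1/\mathcal I_{jj}\ge4 .
$$

Let $\mathcal L$ be the full log-likelihood divided by $N$. For $k<l$, let $\mathcal L_{kl}$ be the two-class log-likelihood divided by $N$, with parameter $\theta_{kl}=\theta_l-\theta_k$. For one observation, all partial derivatives of orders one to three are bounded by an absolute constant.

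By Hoeffding's inequality, the following holds outside an event of probability $N^{-10}$. At the true parameter, all these gradients are $O^*(N^{-1/2})$, and all these Hessians are within $O^*(N^{-1/2})$ of their expectations.

The Hessians are $O^*(1)$-Lipschitz. By concavity and Taylor's formula, each $\mathcal L_{kl}$ then has a unique maximizer, which satisfies
$$
\widehat\theta_{kl}-\theta_{kl}=J_{kl}^{-1}\nabla\mathcal L_{kl}(\theta_{kl})+O^*(N^{-1})=O^*(N^{-1/2}). \tag{15}
$$

All estimates are clipped coordinatewise to $[-N,N]$, and are set to zero when undefined. Workers round their estimates to multiples of $1/N$, which preserves (15).

Suppose an estimator satisfies $\widehat\Theta-\Theta=\Xi+O^*(N^{-1})$ outside an event of probability $3N^{-10}$. Suppose also that $E\Xi\Xi^\top\preceq A\,\mathcal I^{-1}/N$ for some $A\ge1$. Then
$$
\|\widehat\Theta_j-\Theta_j\|_2\le\sqrt{A\sigma_j^2/N}+N^{-7/8}+4N^{-4},
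$$
and therefore
$$
N\,E(\widehat\Theta_j-\Theta_j)^2/\sigma_j^2\le A(1+N^{-1/4}). \tag{16}
$$

**STEP 2. Combining the pairs.** Worker $\{k,l\}$ sends $\widehat\theta_{kl}$ and $\widehat J_{kl}=-\nabla^2\mathcal L_{kl}(\widehat\theta_{kl})$, rounded to multiples of $1/N$. This takes $O(p^2\log N)$ bits. The center minimizes
$$
\sum_{k<l}(\widehat\theta_{kl}-\theta_l+\theta_k)^\top\widehat J_{kl}(\widehat\theta_{kl}-\theta_l+\theta_k).
$$
By (15), its error is $\Xi+O^*(N^{-1})$ with $\Xi=\mathcal H^{-1}\nabla_\Theta\sum_{k<l}\mathcal L_{kl}$, where
$$
a^\top\mathcal Ha=E\sum_{k<l}\frac{w_kw_l}{w_k+w_l}(v_k-v_l)^2\ge a^\top\mathcal Ia .
$$

For one observation with $Y=k$, the summed pairwise score in direction $a$ equals
$$
\sum_{l\ne k}\frac{w_l}{w_k+w_l}(v_k-v_l).
$$
It has mean zero. By Cauchy–Schwarz, its second moment is at most
$$
K\,E\sum_k\sum_{l\ne k}\frac{w_kw_l^2}{(w_k+w_l)^2}(v_k-v_l)^2=K\,a^\top\mathcal Ha .
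$$
Thus $N\,E\Xi\Xi^\top\preceq K\mathcal H^{-1}\preceq K\mathcal I^{-1}$. Applying (16) with $A=K$ proves Theorem 2.2. ∎

## A.3. Proof of Theorem 2.3

**STEP 1. A Newton step suffices.** Let $\widetilde\theta_k$ be the rounded estimate $\widehat\theta_{0k}$, and let $\widetilde\theta_0=0$. Every worker holding classes $0$ and $k$ computes the same $\widetilde\theta_k$.

Let $\widetilde w_{ik}$ be the fitted probabilities at $\widetilde\Theta$. The blocks of $\nabla\mathcal L(\widetilde\Theta)$ and $-\nabla^2\mathcal L(\widetilde\Theta)$ are
$$
\frac1N\sum_i\{I(Y_i=k)-\widetilde w_{ik}\}Z_i,\qquad
\frac1N\sum_i\{I(k=l)\widetilde w_{ik}-\widetilde w_{ik}\widetilde w_{il}\}Z_iZ_i^\top. \tag{17}
$$
On the event used in Appendix A.2,
$$
\nabla\mathcal L(\widetilde\Theta)=\nabla\mathcal L(\Theta)-\mathc I(\widetilde\Theta-\Theta)+O^*(N^{-1}),\qquad
-\nabla^2\mathcal L(\widetilde\Theta)=\mathcal I+O^*(N^{-1/2}).
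$$
Suppose the center obtains (17) with entrywise error $O(1/N)$. Its Newton update then has error $\mathcal I^{-1}\nabla\mathcal L(\Theta)+O^*(N^{-1})$, and (16) applies with $A=1$. It remains to deliver (17) with failure probability at most $2N^{-10}$.

**STEP 2. Races.** The seed supplies independent standard exponential variables $E_{bl}$, for $1\le b\le N^3$ and $0\le l\le K$. In race $b$ for observation $i$, class $l$ finishes at time $E_{bl}\exp(-Z_i^\top\widetilde\theta_l)$. Given the data, class $k$ wins with probability $\widetilde w_{ik}$.

Let $n_{ik}$ be the number of races it wins. By Hoeffding's inequality, outside an event of probability $2NKe^{-2N}\le N^{-10}$,
$$
|n_{ik}/N^3-\widetilde w_{ik}|\le1/N\qquad\text{for all } i \text{ and } 1\le k\le K .
$$

Let $G_i$ be $NZ_iZ_i^\top$ rounded entrywise to integers. Its first column approximates $NZ_i$. Worker $\{0,k\}$ sends $\widetilde\theta_k$ and $\sum_{i:Y_i=k}G_i$. It now suffices for the center to obtain the integer matrices
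$$
\sum_in_{ik}G_i,\qquad \sum_in_{ik}n_{il}G_i\qquad(1\le k,l\le K). \tag{18}
$$
Their entries have absolute value at most $N^8$.

**STEP 3. A polynomial for winning.** For each $j=1,\dots,\lceil\log_2K\rceil+1$, use the seed to draw $\lceil120\log N\rceil$ independent random sets of classes. Each class is included independently with probability $2^{-j}$. With $A$ ranging over all these sets, put
$$
\Pi(y)=\prod_A\Big(1-\sum_{l\in A}y_l\Big).
$$
This polynomial has integer coefficients and degree at most $d_0=O(\log K\log N)$, and $\Pi(\mathbf 0)=1$.

Suppose a binary vector $y$ has $a$ ones, with $1\le a\le K$. Choose $j$ with $2a\le2^j<4a$. A set of that density contains exactly one of these positions with probability
$$
a2^{-j}(1-2^{-j})^{a-1}\ge1/8 .
$$
Thus $P\{\Pi(y)\ne0\}\le N^{-15}$.

Let $y_l^{ikb}$ indicate that class $l$ finishes strictly before class $k$ in race $b$ for observation $i$. There are at most $N^5$ triples $(i,k,b)$. Outside an event of probability $N^{-10}$, we therefore have the exact identities
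$$
n_{ik}=\sum_b\Pi(y^{ikb})\qquad\text{for all } i,k. \tag{19}
$$

**STEP 4. Assigning the monomials.** Substitute (19) into (18) and expand. Each resulting term is an integer matrix. It can be evaluated from the seed and the data of the classes $0$, $Y_i$, $k$, $l$, and the at most $2d_0$ classes occurring in its monomial.

Assign the term to the worker holding exactly this set of classes. That worker exists when $r\ge2d_0+4$. For each entry of each matrix in (18) to which it contributes, the worker sends the sum of its assigned terms modulo $3N^8$.

A worker contributes only when it holds the classes indexing that matrix. Its message therefore has length
$$
O(d_0^2p^2\log N)=O\big(p^2(\log K)^2(\log N)^3\big).
$$
The center adds the residues and takes the representative in $[-N^8,N^8]$. This recovers (18) exactly and completes the proof of Theorem 2.3. ∎
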